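# THE PRICE OF LOOKAHEAD IN SHARPNESS-AWARE MINIMIZATION: TWO-SIDED EXCESS RISK BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Lookahead (SALA) runs $k$ steps of Sharpness-Aware Minimization (SAM) and then moves a fraction $\alpha$ of the way to the result. Under the Polyak–Łojasiewicz (PL) condition, the existing excess risk bound for $T$ rounds and $n$ samples is $O\big(k(Tk)^{1-2\alpha}+T^\alpha\log T/n\big)$. It suggests that a smaller $\alpha$ buys generalization at the expense of speed. We show that the worst case behaves differently. For every $\alpha\in(0,1]$, and without bounded losses or gradients, the excess risk is $O\big(T^{-2\alpha}+1/(kT)+1/n\big)$, with an extra logarithm at $\alpha=1/2$. This order is attained. Lookahead has another cost, governed by the condition number $\kappa$. For sufficiently long inner loops, the worst-case coefficient of $T^{-2\alpha}$ is $\exp\big(\Theta(\alpha(1-\alpha)^2\kappa)\big)$ up to powers of $\kappa$, and the generalization gap can be exponentially larger than that of SAM. A shifted step size schedule removes this cost and gives excess risk $O\big(T^{-3}+1/(kT)+\rho^2+1/n\big)$ for every $\alpha$ and every perturbation radius $\rho$. The results also cover SGD-based lookahead.

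## 1 INTRODUCTION

A model that fits its training set may still predict poorly, and the choice of optimizer affects how poorly. SAM (Foret et al., 2021) favors flat solutions by approximately solving

$$\min_{w}\max_{\|\varepsilon\|\le\rho}F_S(w+\varepsilon),$$

where $F_S$ is the empirical risk. SALA (Tan et al., 2024; Yu et al., 2024) places SAM inside the lookahead scheme of Zhang et al. (2019).

Anonymous (2027, Theorem 4.1) analyzes SALA on smooth non-convex losses with values in $[0,1]$. Under the PL condition, that work bounds the excess risk by

$$O\left(\frac1{(Tk+1)^{2\alpha}}+\frac{k}{(Tk+1)^{2\alpha-1}}+\frac{T^\alpha\log T}{n}\right).\tag{1}$$

This bound does not tend to zero for $\alpha\le1/2$. For larger $\alpha$, no stopping time makes it better than order $n^{-1/2}$. Being only an upper bound, it also leaves the following question open.

*What is the true worst-case excess risk of SALA, and how does it depend on $\alpha$?*

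Our contributions are as follows.

- We replace (1) by a bound that holds for all $\alpha\in(0,1]$ and has no term that diverges with $T$ (Theorem 3.1). It reaches order $1/n$ and allows unbounded losses. The last point matters, because a bounded smooth function that satisfies the PL condition globally is constant (Proposition 2.4).
- We prove lower bounds that match the dependence on $T$, $k$ and $n$ (Theorem 4.1). They also show that the factor $\exp(\Theta(\alpha(1-\alpha)^2\kappa))$ in our upper bound is necessary, that it persists for all large $T$, and that it can appear in the generalization gap.
- We give a schedule whose constants are polynomial in $\kappa$ and whose leading stochastic term does not depend on $\alpha$ (Theorem 3.3). It attains order $1/n$ with a radius of order $n^{-1/2}$, whereas (1) requires $\rho\le1/n$.

### 1.1 Related Works

**Lookahead and SAM.** Wang et al. (2020) proved that lookahead with suitably small steps finds stationary points. The optimization rate in (1) goes back to Zhou et al. (2021), who treated SGD-based lookahead under the PL condition. For convex losses, Li & Lei (2025) removed the bounded gradient assumption, and Khaled et al. (2025) allowed inner loops of any length. Tan et al. (2024) studied convex SALA. The error floor of SAM at a fixed radius is analyzed by Si & Yun (2023) and Oikonomou & Loizou (2025).

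**PL Condition and Generalization.** Charles & Papailiopoulos (2018) derived stability from the PL condition. Lei & Ying (2021) bounded the risk of an arbitrary algorithm by a term of order $1/n$ plus its optimization error, and Lemma 2.5 is a version of their theorem. Karimi et al. (2026) point out that the PL condition conflicts with bounded gradients. They also give a planar PL function whose negative gradient can point away from the minimizer. Mourrat (2026) constructs cycles for descent-ascent under a two-sided PL condition. Our hard instance is similar in spirit, but it concerns minimization, and its instability comes from interpolation.

## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Optimization and Generalization under the PL Condition

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. For $w\in\mathbb R^d$, set $F_S(w)=\frac1n\sum_if(w,z_i)$ and $F_{\mathcal D}(w)=\mathbb E_zf(w,z)$. Let $F^*=\inf F_{\mathcal D}<\infty$. For an algorithm $A$, define

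$$\epsilon_{opt}=\mathbb E[F_S(A(S))-\min F_S],\qquad \epsilon_{gen}=\mathbb E[F_{\mathcal D}(A(S))-F_S(A(S))],$$

$$\epsilon_{exc}=\mathbb E[F_{\mathcal D}(A(S))]-F^*.$$

**Assumption 2.1.** *Each $f(\cdot,z)$ is nonnegative and $L$-smooth, meaning that its gradient is $L$-Lipschitz.*

**Assumption 2.2.** *There is $\mu\in(0,L]$ such that, for almost every $S$ and all $w$,*

$$\|\nabla F_S(w)\|^2\ge2\mu\big(F_S(w)-\min F_S\big).$$

*We write $\kappa=L/\mu$.*

**Definition 2.3.** *Noise parameters are numbers $B\in[1,\kappa]$ and $\sigma^2=\mathbb E\sigma_S^2$ such that, for all $w$,*

$$\frac1n\sum_i\|\nabla f(w,z_i)\|^2\le B\|\nabla F_S(w)\|^2+\sigma_S^2.$$

This is not an additional assumption. Since $\|\nabla f\|^2\le2Lf$, one can always take $B=\kappa$ and $\sigma_S^2=2L\min F_S$, so that $\sigma^2\le2LF^*$. Bounded variance permits $B=1$.

The hypotheses behind (1) are Assumptions 2.1 and 2.2 together with $f\le1$. The last of these has to be removed before the problem has any content.

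**Proposition 2.4.** *An $L$-smooth function $\mathbb R^d\to[0,1]$ that satisfies the PL inequality everywhere is constant.*

The next lemma is due to Lei & Ying (2021), up to constants. We include a short proof.

**Lemma 2.5.** *Under Assumptions 2.1 and 2.2 with $n\ge2\kappa$, every algorithm satisfies*

$$\max\{\epsilon_{gen},\epsilon_{exc}\}\le\frac{8\kappa F^*}{n}+2\kappa\,\epsilon_{opt}.$$

### 2.2 Sharpness-Aware Lookahead Algorithm

Fix $w_0$, $\alpha\in(0,1]$, and deterministic steps $\eta_{\tau,t}>0$ and radii $\rho_{\tau,t}\ge0$. Round $t$ starts at $v_{1,t}=w_{t-1}$. For $\tau=1,\dots,k$, it draws $z$ uniformly and independently from $S$ and sets

$$v_{\tau+1,t}=v_{\tau,t}-\eta_{\tau,t}\nabla f\Big(v_{\tau,t}+\rho_{\tau,t}\frac{\nabla f(v_{\tau,t},z)}{\|\nabla f(v_{\tau,t},z)\|},\,z\Big),$$

where $0/0=0$. The round ends with $w_t=(1-\alpha)w_{t-1}+\alpha v_{k+1,t}$. The output is $w_T$.

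Let $\epsilon_t=\mathbb E[F_S(w_t)-\min F_S]$, and put

$$\beta=1-\alpha,\qquad\Gamma=\alpha\beta^2\kappa,\qquad\nu=\frac{\sigma^2+1}{\mu k},\qquad\Psi_\alpha(T)=T^{-2\alpha}\sum_{t=1}^Tt^{2\alpha-2}.$$

For fixed $\alpha$, the order of $\Psi_\alpha(T)$ is $T^{-2\alpha}$ if $\alpha<1/2$, $\log(eT)/T$ if $\alpha=1/2$, and $1/T$ if $\alpha>1/2$.

## 3 MAIN RESULTS

This section states the upper bounds. Proofs are in the appendix.

### 3.1 Learning Guarantees for SALA

An upper bound on the steps cannot by itself force convergence. We take the largest steps allowed by Anonymous (2027, Theorem 3.3), capped at a level where the inner optimizer is stable:

$$\eta_{\tau,t}=\min\Big\{\frac1{\mu(tk+\tau+1)},\frac1{100BL}\Big\},\qquad0\le\rho_{\tau,t}\le\frac1{\mu(tk+\tau+1)}.\tag{2}$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. For all $\alpha\in(0,1]$ and $k,T\ge1$, SALA with schedule (2) satisfies*

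$$\epsilon_{opt}\le C\kappa^6e^{C\Gamma}\,\frac{\epsilon_0+\nu}{T^{2\alpha}}+C\kappa\nu\,\Psi_\alpha(T).$$

*If $n\ge2\kappa$, then*

$$\max\{\epsilon_{gen},\epsilon_{exc}\}\le C\kappa^7e^{C\Gamma}\,\frac{\epsilon_0+\nu}{T^{2\alpha}}+C\kappa^2\nu\,\Psi_\alpha(T)+\frac{8\kappa F^*}{n}.$$

**Remark 3.2.** With the problem constants fixed, the bound is $O(T^{-2\alpha}+\Psi_\alpha(T)/k+1/n)$. Since $\Psi_\alpha(T)\le T^{1-2\alpha}$, its order never exceeds that of (1). For fixed $k$ and $\alpha>1/2$, optimizing (1) over $T$ gives $n^{-(2\alpha-1)/(3\alpha-1)}$ up to logarithms. Theorem 3.1 gives $1/n$ for every $\alpha$ and all large $T$. The restrictions $\eta_{\tau,t}\le1/(4Lkt)$ and $\rho_{\tau,t}\le1/n$ used for (1) are not needed.

The late rounds obey a classical recursion for steps of order $1/t$ (Chung, 1954; Bach & Moulines, 2011). The main work concerns the early rounds, in which the inner steps sum to much more than $1/L$. These rounds produce the factor $e^{C\Gamma}$. The next schedule avoids it.

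**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and let $C_1$ be a sufficiently large absolute constant. Use radii at most $\rho$ and the steps*

$$\eta_{\tau,t}=\frac{12}{\alpha\mu k(t+t_0)},\qquad t_0=\frac{C_1}{\alpha}\Big(1+\frac{B\kappa}{k}+\beta^2\kappa\Big).$$

*Then $\epsilon_{opt}\le U$, where*

$$U=\Big(\frac{t_0}{T+t_0}\Big)^3\epsilon_0+\frac{C\kappa\sigma^2}{\mu k(T+t_0)}\Big(1+\frac{t_0}{\alpha(T+t_0)}\Big)+C\kappa L\rho^2.$$

*If $n\ge2\kappa$, then $\max\{\epsilon_{gen},\epsilon_{exc}\}\le2\kappa U+8\kappa F^*/n$.*

**Remark 3.4.** Once $T\ge t_0/\alpha$, the stochastic term in $U$ is at most $C\kappa\sigma^2/(\mu kT)$. This is the usual PL rate for $kT$ steps of SGD, whatever the value of $\alpha$.

### 3.2 Byproduct: Learning Guarantees for SGD-based Lookahead

Setting all radii to zero gives SGD-based lookahead.

**Corollary 3.5.** *SGD-based lookahead satisfies Theorem 3.1 with $\nu=\sigma^2/(\mu k)$, and Theorem 3.3 with $\rho=0$.*

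**Remark 3.6.** This improves the optimization rate $O(k(Tk)^{1-2\alpha})$ of Zhou et al. (2021) and Anonymous (2027), and it gives convergence for $\alpha\le1/2$ as well.

## 4 IMPACT OF LOOKAHEAD

We now show that Theorem 3.1 describes the worst case. By a *problem* we mean a loss, a distribution and an initial point that satisfy Assumptions 2.1 and 2.2 and Definition 2.3 with the given $L,\mu,B$.

### 4.1 Lower Bounds

**Theorem 4.1.** *Consider SALA with schedule (2).*

*(a) For all $\alpha,L,\mu,B$, there are $c'>0$ and a one-dimensional problem such that, with zero radii and for all $T,k\ge1$ and $n\ge2$,*

$$\epsilon_{exc}\ge c'\big(T^{-2\alpha}+\Psi_\alpha(T)/k+1/n\big).$$

*Now suppose that $B\ge2$, $\Gamma\ge C_0$ and $\beta^2k\ge C_0B$, where $C_0$ is a sufficiently large absolute constant. The following statements hold for all radii allowed by (2).*

*(b) There is a problem in $\mathbb R^3$ such that, for every $T\ge\beta^2\kappa$,*

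$$\epsilon_{exc}=\epsilon_{opt}\ge c\kappa^{-7}e^{c\Gamma}\,\frac{\epsilon_0+\nu}{T^{2\alpha}}.$$

*(c) For every $n$, there are a problem in $\mathbb R^{2n+2}$ with $F^*=0$ and a time $T\le\kappa$ such that*

$$\epsilon_{gen}\ge c\kappa^{-6}e^{c\Gamma}\,\frac{\epsilon_0+\nu}{n}.$$

**Remark 4.2.** Exponential transients of SGD are known when its first steps exceed $2/L$ (Bach & Moulines, 2011). Here every inner step is at most $1/(100L)$, and the factor disappears when $\alpha=1$. It is therefore caused by lookahead.

In the construction, the minimizers lie on an outward spiral. Grooves in the loss make each inner loop travel along the spiral as it descends. The chord of this path leaves the spiral, so interpolation puts the iterate back on the slope at a larger scale. A slowly relaxing coordinate then preserves the accumulated error.

### 4.2 Trade-off between Generalization and Optimization

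Table 1: Excess risk of SALA under the PL condition, with $\alpha$ and the problem constants fixed.

| Reference | Bounded loss required | Convergent range | Excess risk |
|---|---|---|---|
| Anonymous (2027) | yes | $\alpha>1/2$ | $O\big(k(Tk)^{1-2\alpha}+T^\alpha\log T/n\big)$ |
| Theorems 3.1 and 4.1(a) | no | $0<\alpha\le1$ | $\Theta\big(T^{-2\alpha}+\Psi_\alpha(T)/k+1/n\big)$ |
| Theorem 3.3 | no | $0<\alpha\le1$ | $O\big(T^{-3}+1/(kT)+\rho^2+1/n\big)$ |

**Role of the iteration count $T$.** Under our assumptions and for $n\ge2\kappa$, the bound on the generalization gap tends to $8\kappa F^*/n$. Early stopping is not needed to obtain order $1/n$.

**Role of the outer learning rate $\alpha$.** Theorems 3.1 and 4.1(b) show that, for long inner loops, the logarithm of the worst-case coefficient of $T^{-2\alpha}$ is $\Theta(\alpha(1-\alpha)^2\kappa)$, up to an additive $O(\log\kappa)$. The expression $\alpha(1-\alpha)^2$ vanishes at both ends of $[0,1]$, so this cost is not monotone in $\alpha$.

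Reducing $\alpha$ can also damage generalization. On the problem in part (c), SAM with the same inner steps has gap at most $C\kappa^7(\epsilon_0+\nu)$ by Theorem 3.1. For fixed $\alpha\in(0,1)$ and $2\kappa\le n\le e^{c\Gamma/2}$, the gap of SALA exceeds this by a factor exponential in $\kappa$.

## 5 CONCLUSION

We determined the worst-case excess risk of SALA under the PL condition and schedule (2), in its dependence on $T$, $k$ and $n$ and in the order of its exponential dependence on $\alpha$ and $\kappa$. We also gave a schedule without the exponential cost. The powers of $\kappa$ and the absolute constants in the exponent are not matched. The lower bounds are worst-case constructions and make no prediction about typical networks. Finally, our generalization bounds use the PL condition, as (1) does, so they do not replace stability bounds that hold without it.

## A PROOFS OF THE MAIN RESULTS

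### A.1 Lemmas

We use two standard facts.

- If $\Phi\ge0$ is $L$-smooth, then $\|\nabla\Phi\|^2\le2L\Phi$. Hence $\sqrt\Phi$ is $\sqrt{L/2}$-Lipschitz.
- A smooth $\mu$-PL function satisfies $\Phi(w)-\min\Phi\ge\frac\mu2\operatorname{dist}(w,\arg\min\Phi)^2$ (Karimi et al., 2016).

**Lemma A.1 (one round).** *Fix $S$, and write $F=F_S-\min F_S$ and $\sigma=\sigma_S$. Consider a round from $w$ to $w^+$ with steps $\eta_j\le1/(100BL)$ and radii at most $\rho$. Put*

$$h=\sum_j\eta_j,\qquad V=\sum_j\eta_j^2,\qquad q=\beta^2Lh,\qquad E=L\sigma^2V+2L^2\rho^2h.$$

*Assume $\mu h\le1$. There is an absolute constant $c_0\in(0,1)$ such that the following hold.*

*(a) If $\lambda:=\max\{Lh,BL\max_j\eta_j\}\le1/100$, then for all $\delta\in(0,1]$,*

$$\mathbb EF(w^+)\le F(w)-(1-28\lambda-\delta)\alpha h\|\nabla F(w)\|^2+6\alpha^2L\sigma^2V+\frac{3\alpha hL^2}{\delta}(\rho^2+\sigma^2V).$$

*(b) If $q\le c_0$, then*

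$$\mathbb EF(w^+)\le(1-\alpha\mu h/4)F(w)+C\alpha\big[(\alpha+q)L\sigma^2V+L^2\rho^2h\big].$$

*(c) In all cases, $\mathbb EF(w^+)\le e^{C\alpha\sqrt q}(F(w)+CE)$.*

*Proof.* Write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$ and $N_j=\|\nabla F(v_j)\|_*$. The $j$th update direction is the sum of $\nabla F(v_j)$, a martingale difference with second moment at most $BN_j^2+\sigma^2$, and a vector of norm at most $L\rho$. Hence, for $j\le j'$,

$$\|v_{j'}-v_j\|_*\le\sum_{l=j}^{j'-1}\eta_l(N_l+L\rho)+\Big(\sum_{l=j}^{j'-1}\eta_l^2(BN_l^2+\sigma^2)\Big)^{1/2}.\tag{3}$$

*Short rounds: $Lh\le1/100$.* Let $R=\max_j\|v_j-w\|_*$ and $b=h+\sqrt{BV}$. Then $b^2\le4h\lambda/L$ and $Lb\le2\lambda$. Inserting $N_l\le N_1+LR$ in (3) and rearranging gives

$$R\le2\big(bN_1+hL\rho+\sigma\sqrt V\big).$$

By smoothness at $w$,

$$\mathbb EF(w^+)\le F(w)-\alpha hN_1^2+\alpha hLN_1(\rho+R)+\tfrac L2\alpha^2R^2.$$

The last two terms satisfy

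$$\alpha hLN_1(\rho+R)\le(4\lambda+\delta)\alpha hN_1^2+\frac{2\alpha hL^2}{\delta}(\rho^2+\sigma^2V),$$

$$\tfrac L2\alpha^2R^2\le24\lambda\alpha hN_1^2+6\lambda\alpha hL^2\rho^2+6\alpha^2L\sigma^2V.$$

This proves (a). Now take $\delta=1/5$ and use the PL inequality together with $Lh\le q+2\alpha Lh\le q+\alpha$. This proves (b) and (c) for short rounds.

*Long rounds: $Lh>1/100$.* Smoothness gives

$$\begin{aligned}\mathbb EF(v_{j+1})&\le\mathbb EF(v_j)-\eta_jN_j^2+\eta_jL\rho N_j+L\eta_j^2(BN_j^2+\sigma^2+L^2\rho^2)\\&\le\mathbb EF(v_j)-\tfrac12\eta_jN_j^2+L\eta_j^2\sigma^2+2\eta_jL^2\rho^2.\end{aligned}$$

Let $\Delta=F(w)+E-\mathbb EF(v_{k+1})$. Summing this inequality, and separately unrolling it with the PL inequality, we obtain

$$\tfrac12\sum_j\eta_jN_j^2\le\Delta\le F(w)+E,\qquad\Delta\ge(1-e^{-\mu h})F(w)\ge\tfrac12\mu hF(w).\tag{4}$$

By (3), (4) and the Cauchy–Schwarz inequality,

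$$\|v_{k+1}-v_j\|_*^2\le C\Big(\frac1L+\sum_{l\ge j}\eta_l\Big)(\Delta+E).\tag{5}$$

In particular, $\|v_{k+1}-w\|_*^2\le Ch(\Delta+E)$.

Some final block of steps has total size between $1/(100L)$ and $2/(100L)$. By (4), it contains an index $j$ with $N_j^2\le200L\Delta$. Smoothness and (5) then give $N_{k+1}^2\le CL(\Delta+E)$.

Since $w^+=v_{k+1}-\beta(v_{k+1}-w)$, smoothness at $v_{k+1}$ yields

$$\mathbb EF(w^+)\le F(w)+E-\Delta+C_2(\sqrt q+q)(\Delta+E)\tag{6}$$

for an absolute constant $C_2\ge1$.

Choose $c_0\le1/400$ with $C_2(\sqrt{c_0}+c_0)\le1/2$. If $q\le c_0$, then $\beta^2\le100q\le1/4$, so $\alpha\ge1/2$. The right side of (6) is then at most $F(w)-\Delta/2+2E$, and (4) gives (b).

For $\alpha\ge1/2$, part (c) follows from (4), (6) and $1+C_2(\sqrt q+q)\le e^{2C_2\sqrt q}$. For $\alpha<1/2$ we have $Lh\le4q$, so

$$\sqrt{\mathbb EF(w^+)}\le\sqrt{F(w)}+\alpha\sqrt{L/2}\,\|v_{k+1}-w\|_*\le(1+C\alpha\sqrt q)\sqrt{F(w)+2E}.\qquad\square$$

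For the next lemma, identify $\mathbb R^2$ with $\mathbb C$. Given $\beta\in(0,1)$ and $0<a\le10^{-4}$, define

$$X(s,\phi)=\exp\big((a^2+ia)\phi-\beta a^2s\big).$$

If two distinct pairs have the same image, their $s$-coordinates differ by at least $2\pi/a$. Thus $(s,\phi)$ are coordinates on the spiral strip $X(\{|s|<60\})$. For a continuous branch $\zeta=\log x$ on this strip,

$$s=\frac{a\operatorname{Im}\zeta-\operatorname{Re}\zeta}{\beta a^2},\qquad\phi=\frac{\operatorname{Im}\zeta}{a}.\tag{7}$$

**Lemma A.2 (grooved spiral).** *There are absolute constants $a,\theta\in(0,10^{-4}]$ such that, for each $\beta\in(0,1)$, some $g:\mathbb C\to[0,\infty)$ with $g(0)=0$ has the following properties.*

*(i) The function $g$ is $1/(2\theta\beta^2)$-smooth and satisfies $|\nabla g|^2\ge2a^2g$. Where $|s|\le40$, we have $\frac12s^2|x|^2\le g(x)\le\frac32s^2|x|^2$.*

*(ii) Let $v_1=X(s_1,\phi_1)$ with $s_1\in[1,5]$, and put $r=|v_1|$. Suppose that*

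$$v_{j+1}=v_j-\gamma_j(\nabla g(v_j)+e_j),\qquad0<\gamma_j\le\theta\beta^2,\qquad H:=\sum_{j=1}^k\gamma_j\ge1,$$

*and that $|e_j|\le\theta r/H$ whenever $|v_j|\le2r$. Then every $v_j$ lies in the strip and satisfies $|v_j-v_1|\le r/10$. Step $j$ changes $s$ by at most $\gamma_j/(\theta\beta^2)$. Moreover,*

$$\beta v_1+\alpha v_{k+1}=X(s^+,\phi^+)\quad\text{with}\quad s^+\in[1,5],\quad\phi^+\ge\phi_1+\alpha.$$

*Proof.* Put $m=10^7$. We choose $a$ small first, and then $\theta$ small in terms of $a$. Neither choice depends on $\beta$.

*Step 1: construction.* Fix smooth functions $P_0,P_1$ on $[0,\infty)$ such that:

- $P_0$ is nondecreasing, $P_0(t)=t$ for $t\le1600$, and $P_0$ equals a constant $\Omega$ for $t\ge2500$;
- $|P_1'|\le1/2$, $P_1(t)=t/2$ for $t\le400$, and $P_1(t)=0$ for $t\ge1600$.

On the strip, set

$$u=\phi+2\arctan s,\qquad g(x)=|x|^2\big(P_0(s^2)+P_1(s^2)\cos mu\big).$$

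Elsewhere set $g(x)=\Omega|x|^2$. The two-sided bound in (i) is immediate.

The function $g$ is infinitely differentiable away from $0$. By (7), there is $K=K(a)\ge1$ with $|\nabla g|\le K|x|/\beta$ and $\|\nabla^2g\|\le K/\beta^2$. Hence $g$ is $K/\beta^2$-smooth on all of $\mathbb C$. We require $\theta\le1/(2K)$.

*Step 2: the PL inequality.* For $|s|\le40$, differentiate along a level curve of $u$, parametrized by $s$. On this curve $|d\zeta/ds|\le3a$ and $|\operatorname{Re}d\zeta/ds|\le3a^2$. Therefore

$$|dg/ds|\ge|x|^2(|s|-9a^2s^2)\ge\tfrac12|x|^2|s|.$$

Since $|dx/ds|\le3a|x|$, it follows that

$$|\nabla g|^2\ge\frac{g}{54a^2}\qquad(|s|\le40).\tag{8}$$

At every other nonzero point, $g/|x|^2$ is at least $1600$ and is invariant under $x\mapsto e^{(a^2+ia)t}x$. Differentiating in $t$ gives $2a|x||\nabla g|\ge2a^2g$, so $|\nabla g|^2\ge1600a^2g$. This proves (i).

*Step 3: confinement.* We use the classical Łojasiewicz path-length argument. Assume inductively that the vertices constructed so far satisfy $|s|<10$ and $|v_j-v_1|\le r/10$. For $0\le\gamma\le\gamma_j$, smoothness gives

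$$g\big(v_j-\gamma(\nabla g(v_j)+e_j)\big)\le g(v_j)-\tfrac\gamma2|\nabla g(v_j)|^2+\tfrac\gamma2|e_j|^2.\tag{9}$$

Let $E_0=\theta^2r^2/(2H)$ and $\ell_j=g(v_j)+(E_0/H)\sum_{l\ge j}\gamma_l$. Then $\ell_j-\ell_{j+1}\ge\frac12\gamma_j|\nabla g(v_j)|^2$.

If $\ell_j>2E_0$, then $g(v_j)\ge\ell_j/2$, and (8) gives

$$\gamma_j|\nabla g(v_j)|\le44a\big(\sqrt{\ell_j}-\sqrt{\ell_{j+1}}\big).$$

The remaining indices form a final block. By Cauchy–Schwarz, they contribute at most $2\sqrt{HE_0}=\sqrt2\,\theta r$. The errors $e_j$ contribute at most $\theta r$. Hence the polygonal path from any $v_j$ onward, including the next step, has length at most

$$44a\sqrt{g(v_j)}+3\theta r.\tag{10}$$

Since $g(v_1)\le37.5r^2$, the whole path has length at most $r/10$. By (9), $g\le38r^2$ on it. A point with $|s|=10$ and modulus at least $0.9r$ has $g\ge40.5r^2$. The path therefore stays in $\{|s|<10\}$, which completes the induction.

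Write $s_j,\phi_j,u_j$ for the coordinates of $v_j$. By (8), (9) and $H\ge1$,

$$g(v_{k+1})\le\big(38e^{-1/(108a^2)}+\theta^2\big)r^2.$$

Thus $|s_{k+1}|\le10^{-4}$ for small $a$ and $\theta$. Let $J$ be the first index with $|s_J|\le10^{-4}$.

*Step 4: the path follows a groove.* By (7), $\langle\nabla s,\nabla\phi\rangle>0$. On $\{|s|<10\}$ this implies $|\nabla u|\ge\frac2{101}|\nabla s|$ and $|\nabla u|\ge1/(a|x|)$. At $x=v_j$ with $j<J$,

$$\frac{\nabla g}{g}=\frac{2x}{|x|^2}+\frac2s\nabla s-\frac{m\sin mu}{2+\cos mu}\nabla u.$$

The first two terms have total norm at most $1.1\cdot10^6|\nabla u|$, while $m/6>1.6\cdot10^6$. Consequently,

- $\langle\nabla u,\nabla g\rangle\ge g|\nabla u|^2$ when $\sin mu\le-1/2$;
- $\langle\nabla u,\nabla g\rangle\le-g|\nabla u|^2$ when $\sin mu\ge1/2$.

Enlarge $K=K(a)$ so that, along the path,

$$|\nabla s|,|\nabla u|\le\frac K{\beta r},\qquad\|\nabla^2u\|\le\frac K{(\beta r)^2},\qquad|\nabla g(v_j)+e_j|\le\frac{Kr}\beta,$$

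and so that $g|\nabla u|^2\ge1/(K\beta^2)$ at $v_j$ for $j<J$. Require $2\theta K^4<1$ and $\theta K^2\le1/m$.

Each step changes $s$ and $u$ by at most $K^2\gamma_j/\beta^2$. This is at most $1/m$ and at most $\gamma_j/(\theta\beta^2)$. Taylor's formula gives

$$\big|u_{j+1}-u_j+\gamma_j\langle\nabla u,\nabla g\rangle(v_j)\big|\le2\theta K^3\gamma_j/\beta^2.$$

So, for $j<J$, the coordinate $u$ decreases whenever $\sin mu_j\le-1/2$ and increases whenever $\sin mu_j\ge1/2$.

Intervals of each kind have length $2\pi/(3m)>1/m$ and recur with period $2\pi/m$. Up to index $J$, the sequence cannot cross an interval of the first kind upward, or one of the second kind downward. Hence $|u_J-u_1|\le9/m$.

By (10) and $|\nabla\phi|=1/(a|x|)$, we also have $|\phi_{k+1}-\phi_J|\le0.01$. Thus $p:=\phi_{k+1}-\phi_1$ satisfies $|p-2\arctan s_1|\le0.02$. In particular, $p\in[3/2,3]$.

*Step 5: interpolation.* Write $v_{k+1}=v_1e^\delta$, where

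$$\delta=(a^2+ia)p-\beta a^2(s_{k+1}-s_1)=iap+O(a^2).$$

The second derivative of $\delta\mapsto\log(\beta+\alpha e^\delta)$ is $\alpha\beta e^\delta/(\beta+\alpha e^\delta)^2=\alpha\beta(1+O(|\delta|))$. Therefore

$$\log(\beta+\alpha e^\delta)=\alpha\delta-\alpha\beta a^2\big(p^2/2+O(a)\big),$$

with absolute implied constants. By (7),

$$s^+=\beta s_1+\alpha\big(s_{k+1}+p^2/2+O(a)\big),\qquad\phi^+=\phi_1+\alpha\big(p+O(a^2)\big).$$

Since $p^2/2\in[9/8,9/2]$, both conclusions hold for small $a$. $\square$

### A.2 Proofs of Proposition 2.4 and Lemma 2.5

*Proof of Proposition 2.4.* We use a discrete version of the end-point map studied by Boumal et al. (2026). Run gradient descent with step $1/L$ from $w$. After $j$ steps the suboptimality is at most $(1-\mu/L)^j$, so the next step has length at most $\sqrt{2/L}\,(1-\mu/L)^{j/2}$.

The iterates therefore converge, uniformly in $w$, to a minimizer $\pi(w)$. The map $\pi$ is continuous, and $R:=\sup_w\|\pi(w)-w\|$ is finite.

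For any $x$, the map $w\mapsto x+w-\pi(w)$ sends the closed ball of radius $R$ about $x$ into itself. By Brouwer's theorem it has a fixed point $w$, and then $\pi(w)=x$. So every point is a minimizer. $\square$

*Proof of Lemma 2.5.* Let $M(S)=\min F_S$ and $\bar M=\mathbb EM(S)\le F^*$. Let $u$ be a measurably chosen minimizer of $F_S$ nearest to $A(S)$. Draw $z'\sim\mathcal D$ independently, and obtain $S^{(i)}$ from $S$ by replacing $z_i$ with $z'$. Since $\nabla F_S(u)=0$, the PL inequality for $S^{(i)}$ at $u$ reads

$$M(S)-M(S^{(i)})+\frac{f(u,z')-f(u,z_i)}n\le\frac{\|\nabla f(u,z')-\nabla f(u,z_i)\|^2}{2\mu n^2}.$$

Sum over $i$. The cross terms on the right cancel, and $\|\nabla f\|^2\le2Lf$ gives

$$\Big(1-\frac\kappa n\Big)f(u,z')\le\Big(1+\frac\kappa n\Big)M(S)+\sum_i\big(M(S^{(i)})-M(S)\big).$$

The last sum has mean zero. Since $n\ge2\kappa$, we obtain $\mathbb EF_{\mathcal D}(u)-\bar M\le4\kappa F^*/n$.

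The first standard fact, applied to $F_{\mathcal D}-F^*$, gives

$$F_{\mathcal D}(A(S))-F^*\le2(F_{\mathcal D}(u)-F^*)+L\|A(S)-u\|^2.$$

Using the second fact and $\bar M\le F^*$, we conclude that

$$\mathbb EF_{\mathcal D}(A(S))-\bar M\le2\big(\mathbb EF_{\mathcal D}(u)-\bar M\big)+2\kappa\epsilon_{opt}.$$

The left side dominates both $\epsilon_{gen}$ and $\epsilon_{exc}$. $\square$

### A.3 Proof of Theorem 3.1

The bounds of Lemma A.1 are affine in $\sigma_S^2$, so we may average them over $S$. With $\rho_t=\max_\tau\rho_{\tau,t}$, schedule (2) gives

$$h_t\le\frac1{\mu t},\qquad V_t\le\frac1{\mu^2kt^2},\qquad\rho_t\le\frac1{\mu kt},\qquad q_t\le\frac{\beta^2\kappa}t,\qquad E_t\le\frac{2\kappa^2\nu}{t^2}.$$

Rounds with $q_t\le c_0$ satisfy $\epsilon_t\le\epsilon_{t-1}+CE_t$, by Lemma A.1(b). All other rounds have $t<\beta^2\kappa/c_0$, and the sum of $\alpha\sqrt{q_t}$ over them is at most $2\Gamma/\sqrt{c_0}$. Lemma A.1(c) therefore gives, for every $t$,

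$$\epsilon_t\le C\kappa^2e^{C\Gamma}(\epsilon_0+\nu).\tag{11}$$

Let $t_1=\lceil100B\kappa\rceil\le101\kappa^2$. For $T\le t_1$, the claim follows from (11) and $T^{2\alpha}\le C\kappa^4$.

For $t>t_1$ the cap in (2) is inactive, so $h_t\ge1/(\mu(t+2))$. Also $\lambda\le B\kappa/t\le1/100$. Lemma A.1(a) with $\delta=\kappa/t$, followed by the PL inequality, yields

$$\epsilon_t\le\exp\Big(-\frac{2\alpha}t+\frac{CB\kappa}{t^2}\Big)\epsilon_{t-1}+\frac{9\kappa\nu}{t^2}.$$

For $t\ge t_1$, the product of these factors over rounds $t+1,\dots,T$ is at most $C(t/T)^{2\alpha}$. Hence

$$\epsilon_T\le C(t_1/T)^{2\alpha}\epsilon_{t_1}+C\kappa\nu\,\Psi_\alpha(T).$$

Inserting (11) proves the first bound. Lemma 2.5 gives the second. $\square$

### A.4 Proofs of Theorem 3.3 and Corollary 3.5

Write $x=t+t_0$, so that $h_t=12/(\alpha\mu x)$ and $V_t=h_t^2/k$. For large $C_1$ we have $\mu h_t\le1$, $\eta_{\tau,t}\le1/(100BL)$ and $q_t\le c_0t_0/x$. Lemma A.1(b) gives

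$$\epsilon_t\le\Big(1-\frac3x\Big)\epsilon_{t-1}+\frac{C\kappa\sigma^2}{\mu kx^2}\Big(1+\frac{t_0}{\alpha x}\Big)+\frac{C\kappa L\rho^2}{x}.$$

Multiply by $x^3$, use $x^3(1-3/x)\le(x-1)^3$, and sum over $t\le T$. Dividing by $(T+t_0)^3$ gives $\epsilon_T\le U$. Lemma 2.5 completes the proof of Theorem 3.3.

In Section A.3, the term $+1$ in $\nu$ was used only to bound the radii. This proves Corollary 3.5. $\square$

### A.5 Proof of Theorem 4.1

Define

$$b_t=\alpha\Big(1-\prod_\tau(1-\mu\eta_{\tau,t})\Big),\qquad\Pi_{t,T}=\prod_{l=t+1}^T(1-b_l).$$

Without the cap in (2), the product over $\tau$ equals $(tk+1)/(tk+k+1)\ge1/2$. The cap can only increase it. Hence $b_t\le\alpha/(t+1)$ for all $t$, and $b_t\ge\alpha/(t+2)$ for $t>t_1$. It follows that

$$\Big(\frac{t+1}{T+1}\Big)^\alpha\le\Pi_{t,T}\le C\Big(\frac{t+t_1}{T}\Big)^\alpha\qquad(0\le t\le T).\tag{12}$$

We also have

$$h_t\ge\min\Big\{\frac1{\mu(t+2)},\frac k{100BL}\Big\},\qquad b_t\ge\frac{\alpha\mu h_t}2\ge\frac{\alpha}{200B\kappa t}.\tag{13}$$

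**Part (a).** Take $f(w,z)=\frac\mu2(w-z)^2$, with $z$ uniform on $\{-1,1\}$ and $w_0=1$. Then $w_t=(1-b_t)w_{t-1}+b_t\bar z_t$, where $\bar z_t$ is a fixed convex combination of the $k$ points drawn in round $t$.

Given $S$, the $\bar z_t$ are independent. Their mean is the sample mean $\bar z$, and their variance is at least $(1-\bar z^2)/k$. Therefore

$$\frac2\mu\epsilon_{exc}=\mathbb Ew_T^2\ge\Pi_{0,T}^2+\frac{(1-\Pi_{0,T})^2}n+\frac{1-1/n}k\sum_{t=1}^Tb_t^2\Pi_{t,T}^2.$$

The claim follows from (12), (13) and $1-\Pi_{0,T}\ge b_1$.

**Parts (b) and (c).** The hypothesis $\Gamma\ge C_0$ implies $\alpha\ge1/\kappa$ and $\beta^2\kappa\ge C_0$. We choose $C_0$ large in terms of the constants $a,\theta$ of Lemma A.2.

*Step 1: the problem.* Let $z$ be uniform on $\{1,\dots,D\}$, with $D=1$ for (b) and $D=2n$ for (c). The parameter is $w=(x,y)\in\mathbb C\times\mathbb R^D$. Using many coordinates to record the sample is a standard device (Shalev-Shwartz et al., 2010). Fix two smooth functions:

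- $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[3/4,6]$ and supported in $[1/2,7]$;
- $\omega:\mathbb R\to[-2,2]$, with $\omega(t)=t$ on $[-1,1]$, $0\le\omega'\le1$, and $\omega'=0$ outside $[-2,2]$.

Put $G=\theta\beta^2Lg$ and

$$f(w,z)=G(x)+\frac\mu2\|y\|^2-Q_z(w),\qquad Q_z(w)=\frac\mu\kappa|x|^2\chi(s(x))\,\omega\Big(\frac{y_z}{|x|}\Big).$$

Here $Q_z$ is defined to be zero when $x$ lies outside $\mathcal K=X(\{1/2\le s\le7\})$.

By (7), $\|\nabla Q_z\|\le C\mu|x|/(\kappa\beta)$, and $\|\nabla^2Q_z\|\le C\mu/(\kappa\beta^2)$ for $x\ne0$. For large $C_0$, the function $Q_z$ is thus $\mu$-smooth and

$$\|\nabla Q_z\|\le\theta\mu|x|/4.\tag{14}$$

Since $G$ is $L/2$-smooth and $\kappa\ge4$, the loss is $L$-smooth.

For large $C_0$, Lemma A.2(i) gives $|\nabla G|^2\ge16\mu G$ everywhere and $G\ge4\mu|x|^2$ on $\mathcal K$. Consequently, at every point,

$$|Q_z|\le G/2,\qquad|\langle y,\nabla_yQ_z\rangle|\le G/2,\qquad\|\nabla Q_z\|\le|\nabla G|/4.$$

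Thus $f\ge G/2+\frac\mu2\|y\|^2\ge0$ and $f(0,z)=0$. In particular $F^*=\min F_S=0$. For every $S$,

$$\|\nabla F_S\|^2\ge\tfrac9{16}|\nabla G|^2+\mu^2\|y\|^2-\mu G\ge8\mu G+\mu^2\|y\|^2\ge2\mu F_S.$$

The gradient variance is at most $|\nabla G|^2/16\le\|\nabla F_S\|^2$. So Definition 2.3 holds with $\sigma=0$ for any $B\ge2$.

Start at $y_0=0$ and at a point $x_0$ with $s(x_0)=1$. We take $|x_0|$ large in terms of $\alpha,L,\mu,D$. Then $\nu\le\epsilon_0=G(x_0)\le L|x_0|^2$. All estimates below hold for every $S$ and every sequence of draws.

*Step 2: growth of $x$.* Let $T_1=\lfloor\theta\beta^2\kappa\rfloor-2\ge\theta\beta^2\kappa/2$. In a round $t\le T_1$, we apply Lemma A.2(ii) with $r=|x_{t-1}|$ and $\gamma_j=\theta\beta^2L\eta_{j,t}$. By (13) and $\beta^2k\ge C_0B$, we have $H\ge1$.

The condition on $e_j$ asks that the $x$-component of the update direction differ from $\nabla G$ by at most $\theta r/h_t$ whenever $|x|\le2r$. By (14), the difference is at most $\theta\mu r/2+L\rho_t$. Since $h_t\le1/\mu$, the condition holds when $r\ge0.9|x_0|$ and $|x_0|$ is large.

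By induction, $s(x_t)\in[1,5]$ for $t\le T_1$, and $\phi$ increases by at least $\alpha$ in each of these rounds. Since $|X(s,\phi)|=e^{a^2\phi-\beta a^2s}$,

$$|x_t|\ge0.9\,e^{a^2\alpha(t-t')}|x_{t'}|\qquad(0\le t'\le t\le T_1).\tag{15}$$

*Step 3: the slow coordinates.* An inner step with step size $\eta$ and sample $z$ has the form

$$y^+=(1-\mu\eta)y+\mu\eta\Big(\frac{|x|}\kappa\chi(s)\,\omega'\Big(\frac{y_z}{|x|}\Big)\mathbf e_z+\xi\Big),\qquad\|\xi\|\le\kappa\rho_t.\tag{16}$$

Here $\mathbf e_z$ is a standard basis vector, and its coefficient is always nonnegative. Coordinates of $y$ that do not occur in $S$ stay exactly zero, because the gradient and the SAM perturbation vanish in those coordinates.

Both (16) and the outer update are convex combinations. By (15), throughout round $t\le T_1$ we therefore have

$$\|y\|\le2|x_{t-1}|/\kappa+\kappa/\mu\le|x_{t-1}|/2.$$

By Lemma A.2(ii), a step of size $\eta$ in such a round changes $s$ by at most $L\eta$. Also $h_t\ge1/L$. So the round begins with steps of total size at least $1/(4L)$ at which $\chi=\omega'=1$ and $|x|\ge0.9|x_{t-1}|$.

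Define a vector $\pi\in\mathbb R^D$ and a number $\pi_*$ as follows.

- If $D=1$, let $\pi=\pi_*=1$.
- If $D=2n$, let $\pi_*=1/(2n)$. Put $\pi_l=n_l/n-1/(2n)$ if $l$ occurs $n_l\ge1$ times in $S$, and $\pi_l=0$ otherwise.

In both cases $\|\pi\|\le1$, and $\pi_z\ge\pi_*$ for each $z\in S$. Let $Y_t$ be the inner product of $\pi$ with the $y$-component of $w_t$. Since $\prod_\tau(1-\mu\eta_{\tau,t})\ge1/2$, equation (16) gives, for every $t\ge1$,

$$Y_t\ge(1-b_t)Y_{t-1}+\frac{\alpha\pi_*|x_{t-1}|}{10\kappa^2}\mathbf 1_{\{t\le T_1\}}-b_t\kappa\rho_t.$$

This inequality requires no information about $x$ after round $T_1$.

By (12), the accumulated perturbation satisfies

$$\sum_{t\le T}\Pi_{t,T}\,b_t\kappa\rho_t\le\frac{C\kappa t_1}{\mu T^\alpha}\sum_{t\ge1}t^{\alpha-2}\le\frac{C\kappa^3}{\mu\beta T^\alpha}.$$

Now unroll the recursion and keep only the gain from round $T_1$. By (12), (15) and $\alpha\ge1/\kappa$, for large $|x_0|$ we obtain

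$$Y_T\ge c\,\pi_*\kappa^{-3}e^{c\Gamma}T^{-\alpha}|x_0|\qquad(T\ge T_1).\tag{17}$$

*Step 4: conclusion.* Recall that $\mu|x_0|^2\ge(\epsilon_0+\nu)/(2\kappa)$ and $T_1\le\beta^2\kappa$.

For $D=1$, we have $\epsilon_{exc}=\epsilon_{opt}\ge\frac\mu2Y_T^2$, and (17) proves (b).

For $D=2n$, take $T=T_1\le\kappa$. At $w_T$ we have $\chi=1$ and $\|y\|\le|x|$, so $Q_z=\frac\mu\kappa|x|y_z$. Since $y$ is supported on the sample,

$$F_{\mathcal D}(w_T)-F_S(w_T)=\frac\mu\kappa|x_T|\,Y_T\ge c\kappa^{-6}e^{c\Gamma}\,\frac{\epsilon_0+\nu}n.$$

Taking expectations proves (c). $\square$
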